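# Exact annulus–disk transition in random Kraus maps of fixed Kraus rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the quantum map that mixes a Haar-random unitary evolution, with weight $1-p$, and an independent Haar-random channel with $d$ Kraus operators, with weight $p$. Sá, Ribeiro, Can, and Prosen predicted that its eigenvalues fill an annulus, which closes into a disk at $p_c=1/(1+1/\sqrt d)$. They derived this from an effective model motivated by the limit $d\to\infty$. We prove the prediction for the map itself, for every fixed $d\ge2$ and $0<p\le1$: as the dimension $N$ grows, the limiting eigenvalue distribution has exactly the predicted support, with no internal gaps. The proof uses a Dyson equation with coefficients in an infinite-dimensional algebra, for which the usual flatness assumption fails. We also show that the predicted density is not exact at $d=2$, $p=1$. The results concern the limiting distribution and do not exclude $o(N^2)$ outlying eigenvalues.

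## I. Introduction

Random quantum channels are minimal models of noisy discrete-time dynamics, and their eigenvalues set the relaxation rates. Bruzda et al. [1] observed that the nontrivial eigenvalues of a structureless channel cover a disk. Sá, Ribeiro, Can, and Prosen [2] mixed such a channel with a random unitary and found a transition from an annulus to a disk as the dissipation strength $p$ increases. Replacing the superoperator by the sum of a Haar unitary and a Ginibre matrix of size $N^2$, they computed an eigenvalue density and the radii

$$R_+=\sqrt{(1-p)^2+p^2/d},\qquad R_-=\sqrt{\max\{(1-p)^2-p^2/d,\,0\}}.\tag{1}$$

The replacement is heuristic and assumes many Kraus operators, although the formulas fit numerical data already at $d=3$. It remains the standard description of these maps [3,4]. This leaves two questions at fixed $d$:

(i) Do the eigenvalues fill exactly the region $R_-\le|z|\le R_+$?

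(ii) Is their density that of the effective model?

The single-ring theorem [5–7] does not answer them. It requires invariance under the whole unitary group of the space on which the matrix acts, whereas a Kraus map of size $N^2$ has only $O(N^2)$ parameters. For channels of fixed Kraus rank, a spectral gap was proved in Ref. [8] at $p=1$ and $d\ge169$, and limiting spectra of self-adjoint channels were found in Ref. [9]. The convergence theorems for polynomials in Gaussian matrices of Refs. [10,11] involve tensor coefficients of fixed size.

The closest results on the shape of the support are those of Alt and Krüger [12,13]. They prove that a matrix-valued circular element has positive density on a disk when its covariance map $\mathcal S$ is flat, meaning $C^{-1}\tau(x)\le\mathcal S(x)\le C\tau(x)$ for $x\ge0$, with $\tau$ the normalized trace. For a Kraus map, the covariance is itself a channel with $d$ Kraus operators. It sends a projection of small trace to an operator of small support and norm of order one, so both inequalities fail.

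Our main result answers question (i) affirmatively for every $d\ge2$ and $0<p\le1$. The central point is that no part of the annulus is empty. We prove this without a formula for the density, using irreducibility of the limiting Kraus operators in place of flatness. An explicit computation at $d=2$, $p=1$ answers question (ii) negatively.

Section II defines the model and its limit. Section III presents the results, and Sec. IV concludes. Appendix A determines the support of the limiting measure. Appendix B supplies the convergence needed to transfer this to the eigenvalues.

## II. Parametric Kraus Maps and Their Limit

Fix $d\ge2$ and $0<p\le1$, and put $b=1-p$. Let $U$ be an $N\times N$ Haar unitary. Let $V:\mathbb C^N\to\mathbb C^{dN}$ be an independent Haar isometry with square blocks $M_1,\dots,M_d$. The map of Ref. [2] is

$$\Phi=b\,U\otimes\bar U+p\sum_{j=1}^dM_j\otimes\bar M_j.\tag{2}$$

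A bar denotes complex conjugation and a star the adjoint. Let $\mu_N$ be the empirical distribution of the $N^2$ eigenvalues of $\Phi$.

We may write $V=Z(Z^*Z)^{-1/2}$ with $Z$ a standard complex Gaussian $dN\times N$ matrix. The spectrum of $Z^*Z/(dN)$ converges to $[(1-d^{-1/2})^2,(1+d^{-1/2})^2]$. By asymptotic freeness [14], $(U,M_j)$ converges almost surely in $*$-moments to a tuple $(u,m_j)$ with $\sum_jm_j^*m_j=1$. Each $m_j$ is a circular element times an invertible operator, hence injective.

Let $(\mathcal A,\tau)$ be the tracial von Neumann algebra generated by this tuple and one more free Haar unitary $w$. Invariance of the Haar measures gives two properties.

**(P1)** We have $m_j=w_jh_j$ with $h_j=|m_j|$, where the Haar unitaries $u,w,w_1,\dots,w_d$ and the family $\{h_j\}$ are free. Each of $u,w,m_1,\dots,m_d$ can be multiplied by its own phase without changing the joint law, and $\tau(m_i^*m_j)=\delta_{ij}/d$.

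**(P2)** The tuples $(u,wm_j)$, $(wu,wm_j)$, $(w^*u,w^*m_j)$, and $(u^*w,u^*m_j)$ have the law of $(u,m_j)$.

Traces of tensor products factorize, so $\Phi$ converges in $*$-moments to

$$\phi=b\,u\otimes u+p\sum_jm_j\otimes m_j\in\mathcal A\bar\otimes\mathcal A.$$

We also write $\tau$ for the product trace. The Brown measure $\mu$ of $\phi$ is defined by $\int\log|z-\zeta|\,d\mu(\zeta)=\tau\log|\phi-z|$ [15]. It is rotation invariant by (P1).

## III. Spectral Properties

### A. Spectral support

**Theorem 1.** *Fix $d\ge2$ and $0<p\le1$. As $N\to\infty$, $\mu_N$ converges weakly in probability to $\mu$, and*

$$\operatorname{supp}\mu=\{z:R_-\le|z|\le R_+\}.$$

*Moreover, for every compact $I\subset(R_-,R_+)\setminus\{1-p\}$, the measure $\mu$ dominates a positive multiple of area on $\{z:|z|\in I\}$.*

Thus, with probability tending to one, any fixed open set meeting the annulus contains a positive fraction of the eigenvalues. Any fixed closed set disjoint from it contains a vanishing fraction. The support is an annulus for $p<p_c=1/(1+1/\sqrt d)$ and a disk for $p\ge p_c$, with no finite-$d$ correction to $p_c$.

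The assumption $d\ge2$ is necessary. For $d=1$, $\phi$ is a weighted sum of two free Haar unitaries, and its inner radius is $|b^2-p^2|^{1/2}$ [6]. The hole then reopens for $p>1/2$.

Theorem 1 follows from three propositions. Define

$$\mathcal L(r,\eta)=\tau\log\big(|\phi-r|^2+\eta^2\big).$$

**Proposition 2.** *The potential $\tau\log|\phi-z|$ equals $\log|z|$ for $|z|>R_+$ and $\log b$ for $|z|<R_-$.*

**Proposition 3.** *For $I$ as in Theorem 1, the infimum of $(r\partial_r)^2\mathcal L(r,\eta)$ over $r\in I$ and $0<\eta\le1$ is positive.*

**Proposition 4.** *For almost every $z$, $N^{-2}\log|\det(\Phi-z)|\to\tau\log|\phi-z|$ in probability.*

*Proof of Theorem 1.* The measures $\mu_N$ have a common compact support, so Proposition 4 gives $\mu_N\to\mu$ by Girko's argument [16]. By Proposition 2 the potential is harmonic off the annulus, so $\mu$ vanishes there. Finally, $\mu$ is the distributional limit, as $\eta\to0$, of the densities $(4\pi r^2)^{-1}(r\partial_r)^2\mathcal L$ at $r=|z|$. Proposition 3 gives the lower bound. The sets on which it applies have dense union in the annulus. ∎

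Propositions 2 and 3 are proved in Appendix A, and Proposition 4 in Appendix B.

### B. Comparison with the effective model

For $d=2$ and $p=1$, the effective model predicts the uniform law on the disk of radius $2^{-1/2}$. Under that law, $\log|z|$ has mean $-\frac12-\frac12\log2\approx-0.847$. The true limit is different.

**Proposition 5.** *For $d=2$ and $p=1$, $\int\log|z|\,d\mu\le\frac12-2\log2\approx-0.886$.*

*Proof.* Here $h_1^2$ has the arcsine law, so $h_1=\cos\vartheta$ and $h_2=\sin\vartheta$ with $\vartheta$ uniform on $[0,\pi/2]$. Put $s=m_2m_1^{-1}$ and $t=s\otimes s$. Then $\phi=(1+t)(m_1\otimes m_1)$ and $\tau\log|m_1\otimes m_1|=-2\log2$.

We use two facts from Ref. [17]. The functional $\tau\log|\cdot|$ is additive on products of affiliated operators with integrable $\log^+|\cdot|$. Since $s$ is $R$-diagonal, the law of $|s^n|^2$ is the $n$th free multiplicative power of the law of $\tan^2\vartheta$.

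Let $\xi,\xi'$ be independent with the law of $|s^n|^2$. Multiplying $t$ by a phase preserves its law, so factoring $1-t^n$ gives

$$n\,\tau\log|1+t|=\tau\log|1-t^n|\le\tfrac12\mathbb E\log(2+2\xi\xi').$$

For $x>0$,

$$\mathbb E\frac{x\xi}{1+x\xi}=\frac{x^{1/(n+1)}}{1+x^{1/(n+1)}}.$$

This is an elementary integral for $n=1$ and follows for all $n$ from multiplicativity of the $S$-transform. It says that $\mathsf L-\log\xi$ has the law of $(n+1)\mathsf L$, where $\mathsf L$ is an independent standard logistic variable. Hence $n^{-1}\log\xi$ converges to the logistic law in Wasserstein distance. With $\mathsf L'$ an independent copy of $\mathsf L$, we get $\tau\log|1+t|\le\frac12\mathbb E(\mathsf L+\mathsf L')_+=\frac12$. ∎

## IV. Conclusions

For every fixed $d\ge2$ and $0<p\le1$, the radii and transition point predicted in Ref. [2] are exact for the limiting eigenvalue distribution, and the region between the radii is filled. The density inside it can differ from that of the effective model.

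We have not computed that density or proved that $\mu$ is absolutely continuous. Nor have we excluded isolated eigenvalues off the annulus, so for the spectral gap Theorem 1 gives only the asymptotic upper bound $-\log R_+$. Steady states and local circuits are not treated here.

## Appendix A: Support of the Brown Measure

### 1. The limiting Kraus operators

Write $\Theta(x)=\sum_jm_jxm_j^*$ and $\mathrm{Ad}_v(x)=vxv^*$. The dual map $\Theta^*(x)=\sum_jm_j^*xm_j$ is unital. Let $E=\tau\otimes\mathrm{id}$, and identify $\mathcal A$ with $1\otimes\mathcal A$. For $x_1,\dots,x_n$ in the algebra generated by $(u,m_j)$,

$$wx_1\cdots wx_n=(wx_1w^{-1})\cdots(w^nx_nw^{-n})\,w^n,\tag{A1}$$

and the bracketed factors belong to free algebras.

**Lemma A1.** *There is $C=C(d)$ such that, for all $n$ and all integers $l_1,\dots,l_n$,*

$$C^{-1}\le\Theta\,\mathrm{Ad}_{u^{l_1}}\cdots\Theta\,\mathrm{Ad}_{u^{l_n}}(1)\le C.$$

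*Proof.* By (P2) and (A1), this operator has the limiting law of the matrix model with independent $U,V$ at each step. That model preserves the law of an independent Wishart matrix $Z^*Z$. Indeed, $VZ^*ZV^*$ has the law of $ZZ^*$, whose $d$ diagonal blocks sum to a Wishart matrix with the same parameters. The input and output Wishart matrices are asymptotically comparable to the same multiple of the identity. Positivity of the maps gives the claim. ∎

Fix a free ultrafilter and take limits in $n$ along it. A sequence $x=(x_n)$ of affiliated operators is *tight* if

$$\lim_{t\to\infty}\lim_n\tau\big(1_{(t,\infty)}(|x_n|)\big)=0.$$

It is *negligible*, written $x\approx0$, if the inner limit vanishes for every $t>0$. Multiplication by a tight sequence preserves negligibility. Tight sequences modulo negligible ones form the algebra of operators affiliated with the tracial ultrapower. We call $x$ *bitight* if $x$ and $x^{-1}$ are tight. The constant sequences $m_j$ are bitight.

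**Lemma A2 (irreducibility).** *Let $q$ be bitight and let $e$ be a projection in the ultrapower of $\mathcal A$. If $e^\perp qm_jq^{-1}e=0$ for all $j$, then $e\in\{0,1\}$.*

*Proof.* Replacing $e$ by the range projection of $q^{-1}e$, which has the same trace, we may take $q=1$. Then $\Theta^*(e^\perp)$ is a positive contraction supported in $e^\perp$, so $\Theta^*(e^\perp)\le e^\perp$.

By Lemma A1, the Cesàro means of $\Theta^n(1)$ have a weak limit point $\rho\in\mathcal A$ with $\Theta\rho=\rho$ and $\rho\ge C^{-1}$. Pairing with $\rho$ gives $\Theta^*(e^\perp)=e^\perp$. Hence $\Theta^*(e)=e$ and $em_je^\perp=0$. So $e$ commutes with every $m_j$, and therefore with $w_1$ and $w_2$.

We finish with the argument of Murray and von Neumann [18]. In $L^2(\mathcal A)\ominus\mathbb C$, let $\mathcal H$ be spanned by the reduced words starting with a nonzero power of $w_1$. Conjugation by $w_1$ maps $\mathcal H^\perp$ into $\mathcal H$. The conjugates of $\mathcal H$ by $1,w_2,w_2^*$ are mutually orthogonal. A unit vector almost commuting with $w_1,w_2$ would thus have asymptotic weight at least $1/2$ and at most $1/3$ in $\mathcal H$. Therefore $e$ is a scalar. ∎

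**Lemma A3.**

*(a) Let $g_n\in\mathcal A$ be positive and invertible, and let $\lambda_n$ be a median of its spectral law. If every $gm_jg^{-1}$ is tight, then $g/\lambda$ is bitight.*

*(b) Fix $x_0,\dots,x_k\in\mathcal A$, with $x_0$ nonzero and orthogonal to the others. If $\sum_\alpha x_\alpha\otimes y_\alpha\approx0$ for arbitrary sequences $y_\alpha$ in $\mathcal A$, then $y_0\approx0$.*

*(c) Suppose $W_n\ge0$ and $EW_n\le y_n$, with $W,y$ tight. Then $EW'\le y$ for every bounded $W'$ in the ultrapower with $0\le W'\le W$.*

*Proof.* (a) Take $\lambda=1$, and put $x=g(1+g)^{-1}$ and $m_j'=gm_jg^{-1}$. In the ultrapower,

$$xm_j(1-x)=(1-x)m_j'x.$$

Thus $\ker x$ and $\ker(1-x)^\perp$ are invariant under all $m_j$. Both kernels have trace at most $1/2$, so both vanish by Lemma A2.

(b) We may assume the $x_\alpha$ are orthonormal. Put $h=(\sum y_\alpha^*y_\alpha)^{1/2}$. The sequence $\sum x_\alpha\otimes y_\alpha(1+h)^{-1}$ is bounded and negligible. Its $L^2$ norm $\|h(1+h)^{-1}\|_2$ therefore tends to zero, so $h\approx0$.

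(c) Write $W'=W^{1/2}DW^{1/2}$ with $0\le D\le1$, and lift $D$ to $0\le D_n\le1$. Truncating $W_n^{1/2}D_nW_n^{1/2}$ at $\|W'\|$ gives a bounded lift of $W'$ dominated by $W_n$. Apply $E$. ∎

### 2. Operator-valued Green's function

Put

$$X_0=r\,w\otimes1,\qquad X_1=b\,u\otimes u,\qquad X_2=p\sum_jm_j\otimes m_j,$$

and $X=X_0+X_1+X_2$. By (P1) and (P2), $|X|$ has the law of $|\phi-z|$ for $|z|=r$. For $r,\eta>0$ define

$$\mathbf X=\begin{pmatrix}0&X\\-X^*&0\end{pmatrix},\qquad\mathcal R=(\eta+\mathbf X)^{-1},\qquad G=E\mathcal R,\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Define $\mathbf X_i$ likewise, and let $\tau_2$ be the sum of the traces of the two diagonal entries. The $\mathbf X_i$ are free over $M_2(\mathcal A)$.

We use the subordination theorem [19,20] in the following form. Let $\mathbf x_1,\mathbf x_2$ be skew-adjoint elements of a tracial von Neumann algebra, free over a subalgebra $\mathcal B$. Let $G$ be the expectation of $(\eta+\mathbf x_1+\mathbf x_2)^{-1}$ onto $\mathcal B$. Then its expectation onto $W^*(\mathcal B,\mathbf x_i)$ is $(\omega_i+\mathbf x_i)^{-1}$, where $\omega_i\in\mathcal B$, $\operatorname{Re}\omega_i\ge\eta$, and $\omega_1+\omega_2=\eta+G^{-1}$.

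Apply this to each splitting of $\{0,1,2\}$. The self-energies

$$\Sigma^{(i)}=E(\mathbf X_i\mathcal R)G^{-1}=G^{-1}E(\mathcal R\mathbf X_i)$$

are smooth in $(r,\eta)$ and have nonnegative real parts. For every $S\subset\{0,1,2\}$,

$$G^{-1}=\eta+\sum_i\Sigma^{(i)},\qquad G=E\Big(\eta+\sum_{i\notin S}\Sigma^{(i)}+\sum_{i\in S}\mathbf X_i\Big)^{-1}.\tag{A2}$$

Phase invariance in the first tensor factor shows that $G$ and $\Sigma^{(i)}$ are diagonal. Subscripts $1,2$ denote their diagonal entries. Since $\mathcal R^*=J\mathcal RJ$ and $\mathbf X_i^*=J\mathbf X_iJ$, they are self-adjoint, so $\Sigma^{(i)}\ge0$. Also $\tau G_1=\tau G_2$ and $G\ge\eta/(\|X\|^2+\eta^2)$.

Each $X_i$ has the form $\sum_{j\le d_i}x_j\otimes k_j$, where $(x_j)$ is the limit of a Haar isometry and $(d_0,d_1,d_2)=(1,1,d)$. Put

$$\Theta_i(y)=\sum_jk_jyk_j^*,\qquad\gamma_i=G_2^{1/2}\Sigma_2^{(i)}G_2^{1/2},$$

so that $\sum_i\gamma_i=1-\eta G_2$.

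Left invariance of the isometry gives the Schwinger–Dyson equations $(\tau\otimes\tau)\partial_{lj}=0$. Here $\partial_{lj}$ is the derivation sending $x_l$ to $1\otimes x_j$, $x_j^*$ to $-x_l^*\otimes1$, and all other letters to zero. Apply it in the first tensor factor to $x_l\mathcal R$ and sum over $l$. This is justified by power series for large $\eta$, and then by analytic continuation. With $n_j=E((x_j\otimes1)\mathcal R_{21})$, we obtain

$$\Big(d_i-\sum_ln_lk_l\Big)n_j=G_2k_j^*G_1.\tag{A3}$$

Since $\sum n_jk_j=G_2\Sigma_2^{(i)}$ and $\sum k_jn_j=\Sigma_1^{(i)}G_1$, this gives

$$\gamma_i(d_i-\gamma_i)=G_2^{1/2}\Theta_i^*(G_1)G_2^{1/2},\qquad\Sigma_1^{(i)}=\Theta_i\big(G_2^{1/2}(d_i-\gamma_i)^{-1}G_2^{1/2}\big).\tag{A4}$$

For $i=2$ we deduce

$$\Sigma_2^{(2)}\ge\frac{p^2}d\Theta^*(G_1),\qquad\frac{p^2}d\Theta(G_2)\le\Sigma_1^{(2)}\le\frac{p^2}{d-1}\Theta(G_2).\tag{A5}$$

For $i=0$, the operator $c=\Sigma^{(0)}$ is invertible and

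$$G_1^{-1}=c_1+r^2c_2^{-1},\qquad G_2^{-1}=c_2+r^2c_1^{-1}.\tag{A6}$$

We also need the identity

$$\mathcal L=-\tau_2\log G+\sum_id_i\,\tau\log(1-\gamma_i/d_i).\tag{A7}$$

It is a Haar analogue of determinant formulas for semicircular elements [21,22]. To prove it, put $\varphi_i(x)=2x+d_i\log(1-x/d_i)$ and $\tilde\gamma_i=G_2\Sigma_2^{(i)}$, which is similar to $\gamma_i$. By (A4),

$$\partial_\eta\tau\varphi_i(\gamma_i)=\tau\Big((d_i-\tilde\gamma_i)^{-1}\partial_\eta\big[G_2\Theta_i^*(G_1)\big]\Big)=\tau_2(\Sigma^{(i)}\partial_\eta G).$$

Hence $\sum_i\tau\varphi_i(\gamma_i)-\tau_2\log G+\eta\tau_2G$ has derivative $\tau_2G=\partial_\eta\mathcal L$. Moreover, $2\sum_i\tau\gamma_i+\eta\tau_2G=2$. The two sides of (A7) thus differ by a constant, and both equal $2\log\eta+o(1)$ as $\eta\to\infty$.

### 3. Spectral boundaries

*Proof of Proposition 2.* For $r>R_+$ put $T=X_0^{-1}(X_1+X_2)$. For $r<R_-$ put $T=X_1^{-1}(X_0+X_2)$. By (P2), $T=\sum_\alpha x_\alpha\otimes k_\alpha$, where $(x_\alpha)$ has the law of $(u,m_j)$. In the two cases,

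$$\sum_\alpha\|x_\alpha\|_2^2\,k_\alpha^*k_\alpha=\chi\cdot1,\qquad\chi=\frac{R_+^2}{r^2}\quad\text{or}\quad\chi=\frac{r^2+p^2/d}{b^2},$$

and $\chi<1$. By (A1), distinct words of equal length in the $x_\alpha$ are orthogonal, and their $L^2$ norms multiply. Hence $\|T^n\|_2^2=\chi^n$. Also $\tau(T^n)=0$ for $n\ge1$, by (P1).

The Brown measure of $T$ satisfies $\int|\zeta|^{2n}d\mu_T\le\|T^n\|_2^2$ and $\int\zeta^nd\mu_T=\tau(T^n)$ [15]. It is therefore supported in $|\zeta|\le\sqrt\chi$, and $\tau\log|1+T|=0$. Since $X$ equals $X_0(1+T)$ or $X_1(1+T)$, the claim follows. ∎

Between the radii, the self-energy cannot degenerate.

**Lemma A4.** *Along any sequence $(r_n,\eta_n)\in I\times(0,1]$, there are scalars $\lambda_n>0$ such that $\lambda c_1$ and $c_2/\lambda$ are bitight.*

*Proof. Step 1: each $G_i$ has a single scale.* Put $Z=\sum_i\Theta_i^*(G_1)$. By (A4) and $\sum\gamma_i\le1$,

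$$G_2^{1/2}ZG_2^{1/2}\le(d+1)(1-\gamma_i),\qquad i=0,1.$$

Invert these two inequalities and add them. Use

$$(1-\gamma_0)^{-1}+(1-\gamma_1)^{-1}=(1-\gamma_0)^{-1}(2-\gamma_0-\gamma_1)(1-\gamma_1)^{-1}$$

and $2-\gamma_0-\gamma_1\ge1$. Multiplicativity of the Fuglede–Kadison determinant gives

$$\tau\log Z+\tau\log G_2\le\log(2d+2)+\tau\log(1-\gamma_0)+\tau\log(1-\gamma_1).$$

Insert (A7). Since $\mathcal L$ is bounded above and $1-\gamma_2/d\ge1/2$, we obtain $\tau\log(G_1^{-1/2}ZG_1^{-1/2})\le C$. But

$$G_1^{-1/2}ZG_1^{-1/2}\ge r^2+p^2|G_1^{1/2}m_jG_1^{-1/2}|^2,$$

so every $G_1^{1/2}m_jG_1^{-1/2}$ is tight.

The same argument applies to $\sum_i\Theta_i(G_2)$, with $\gamma_i'=G_1^{1/2}\Sigma_1^{(i)}G_1^{1/2}$. Indeed, $G_1^{1/2}\Theta_i(G_2)G_1^{1/2}$ equals $\gamma_i'(1-\gamma_i')$ for $i=0,1$ by (A3), and is at most $d\gamma_2'$ for $i=2$ by (A5). For $i=0,1$, the operators $\gamma_i'$ and $\gamma_i$ have the same law, because $k_1n_1$ and $n_1k_1$ have the same moments. Thus every $G_2^{-1/2}m_jG_2^{1/2}$ is tight.

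By Lemma A3(a), $\hat G_i=G_i/\lambda_i$ is bitight, where $\lambda_i$ is a median of $G_i$.

*Step 2: $\lim\lambda_1\lambda_2>0$.* Suppose the limit is zero. Since $\eta\le C\lambda_2$, (A5) shows that $\lambda_1(\eta+\Sigma_1^{(2)})\approx0$.

Put $a=X_0+X_1$, whose inverse is uniformly bounded because $b\notin I$. Put $y=(p^2/d)\Theta^*(\hat G_1)$. Equations (A2), with $S=\{0,1\}$, and (A5) give

$$\hat G_1\ge EW,\qquad W=\big(\lambda_1(\eta+\Sigma_1^{(2)})+ay^{-1}a^*\big)^{-1}\approx(a^*)^{-1}ya^{-1}.$$

Expanding $a^{-1}$ in a geometric series gives, at $r=\lim r_n$,

$$E\big((a^*)^{-1}xa^{-1}\big)=\frac1{|r^2-b^2|}\sum_{l\in\mathbb Z}\pi_l\,u^{-l}xu^l$$

for a probability vector $(\pi_l)$. Define

$$\mathcal T=\sum_l\pi_l\,\mathrm{Ad}_{u^{-l}}\Theta^*,\qquad\kappa=\frac{p^2}{d\,|r^2-b^2|}.$$

The map $\mathcal T$ is positive and unital. The condition $R_-<r<R_+$ gives $\kappa>1$.

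By Lemma A3(c), every bounded $0\le x\le\hat G_1$ in the ultrapower satisfies $\kappa\mathcal T(x)\le\hat G_1$. Take $x=\min(\hat G_1,1)$, which is nonzero, and iterate. Then $\mathcal T^k(x)\le\kappa^{-k}\hat G_1$ and $\mathcal T^k(x)\le1$, so $\tau(\mathcal T^kx)\to0$. However, Lemma A1 gives

$$\tau(\mathcal T^kx)=\tau\big(x\,\mathcal T^{*k}(1)\big)\ge C^{-1}\tau(x)>0.$$

This contradiction proves Step 2.

Now $\lambda_1G_1^{-1}$ and $G_2^{-1}/\lambda_1$ are tight. Equation (A6) proves the lemma with $\lambda=\lambda_1$. ∎

### 4. Eigenvalue density

We bound the density below by a quadratic form of the linearized Dyson equation. Symmetrizing that equation is an idea used in Ref. [12]. Passing from the form to a twisted commutator is in the spirit of Ref. [23].

Dots denote $r\partial_r$ at fixed $\eta$. Put

$$\mathcal R_1=(\eta+c+\mathbf X_1+\mathbf X_2)^{-1}=G+S_1,\qquad\mathcal R_0=\begin{pmatrix}c_1&r\\-r&c_2\end{pmatrix}^{-1}=G+S_0.$$

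By (A2), $ES_1=0$. By (A6), $S_0$ is off-diagonal and invertible. Define the self-adjoint operators

$$K=c^{1/2}S_1Jc^{1/2},\quad K_0=c^{1/2}S_0Jc^{1/2},\quad g=c^{1/2}Gc^{1/2},\quad\sigma=(g-g^2)^{1/2}.$$

The identities $\operatorname{Re}\mathcal R_0=\mathcal R_0c\mathcal R_0^*$ and $\operatorname{Re}\mathcal R_1=\mathcal R_1(\eta+c)\mathcal R_1^*$ give

$$G-GcG=-S_0cS_0,\qquad E(K^2)\le K_0^2=\sigma^2.\tag{A8}$$

Thus $K_0=\sigma\Omega$, where $\Omega$ is an off-diagonal self-adjoint unitary commuting with $\sigma$.

**Lemma A5.** *For all $r,\eta,\delta>0$ there is a diagonal $Y\in M_2(\mathcal A)$ with*

$$\sigma Y=Y^*\sigma,\qquad Y-\Omega Y\Omega=2J,\qquad\|KY-Y^*K\|_2^2\le2\ddot{\mathcal L}+\delta.$$

*Proof.* On self-adjoint diagonal elements define

$$\langle x,y\rangle=\tau_2(\sigma x\sigma y),\qquad Px=\sigma^{-1}E(KxK)\sigma^{-1},\qquad\theta x=\Omega x\Omega.$$

Phase invariance makes $Px$ diagonal. The map $P$ is symmetric, and $\theta$ is an orthogonal involution with $\theta J=-J$.

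Put $x_s=\sigma^{-s}x\sigma^s$ and $f(s)=\tau_2(Kx_sKx_s)$. The function $f$ is entire and bounded on vertical strips, with $f(0)=\langle x,Px\rangle$ and $f(-\bar s)=\overline{f(s)}$. On the line $\operatorname{Re}s=1/2$, (A8) gives $\|Kx_s\|_2^2\le\langle x,x\rangle$. On that line we therefore have

$$|f(s)|\le\langle x,x\rangle,\qquad\|Kx_s-x_s^*K\|_2^2\le2\langle x,x\rangle-2\operatorname{Re}f(s).$$

The maximum principle on $|\operatorname{Re}s|\le1/2$ shows that $Q=1-P$ satisfies

$$0\le Q\le2,\qquad\inf_{\operatorname{Re}s=1/2}\|Kx_s-x_s^*K\|_2^2\le2\langle x,Qx\rangle.\tag{A9}$$

Differentiate the two resolvents. Using $\dot{\mathcal R}_0=-\mathcal R_0(\dot c-c)\mathcal R_0-\mathcal R_0$ and (A8), we get

$$-\dot G-G\dot cG=E(S_1\dot cS_1)=S_0(\dot c-2c)S_0.\tag{A10}$$

For $H=Jc^{-1/2}\dot c\,c^{-1/2}$, this reads $PH=\theta H+2J$. Also $\dot{\mathcal L}=\tau_2(\mathcal R\mathbf X_0)=\tau_2(cG)$. By (A8) and (A10),

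$$\ddot{\mathcal L}=2\tau_2\big((\dot c-c)(G-GcG)\big)=2\langle J,H-J\rangle.$$

Let $D=\frac12(H-\theta H)-J$. Then $\theta D=-D$, $QH=2D$, and $\ddot{\mathcal L}=2\langle J,D\rangle$. The element $x=H-D$ satisfies $x-\theta x=2J$, and

$$\langle x,Qx\rangle=2\langle H,D\rangle-4\langle D,D\rangle+\langle D,QD\rangle\le2\langle H-D,D\rangle=\ddot{\mathcal L}.$$

Take $Y=x_s$ with $s$ nearly attaining the infimum in (A9). ∎

*Proof of Proposition 3.* Lemma A5 shows that $\ddot{\mathcal L}\ge0$. Suppose it tends to zero along a sequence in $I\times(0,1]$. We obtain a sequence $Y$, not necessarily tight, with $KY\approx Y^*K$. We will derive from it a contradiction with Lemma A2.

Write $\hat k=c_1^{-1/2}kc_2^{-1/2}$ for $k\in\{1,u,m_j\}$. These sequences are bitight by Lemma A4. By (A6),

$$g_1^{-1}=1+r^2\hat1\hat1^*,\qquad g_2^{-1}=1+r^2\hat1^*\hat1,$$

so $g$ and $\sigma$ are bitight. Equation (A6) and the lower bound on $G$ also show that $\eta c^{-1}$ is bounded. Hence

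$$A=(c^{1/2}\mathcal R_1c^{1/2})^{-1}=1+\eta c^{-1}+\begin{pmatrix}0&\hat\phi\\-\hat\phi^*&0\end{pmatrix}$$

is tight, where $\hat\phi=b\,u\otimes\hat u+p\sum m_j\otimes\hat m_j$.

Put $F=gY-Y^*g$. Since $K=(A^{-1}-g)J$, we have

$$YA-AY^*\approx AFA.$$

The diagonal entries say that $\hat\phi F_2\hat\phi^*$ and $\hat\phi^*F_1\hat\phi$ belong to $1\otimes\mathcal A$, up to negligible terms. Expand these products. By (P1), the first-factor words $m_1m_2^*$ and $m_1^*m_2$ are orthogonal to $1$ and to all other words in the respective expansions. Lemma A3(b) gives $\hat m_1F_2\hat m_2^*\approx0$ and $\hat m_1^*F_1\hat m_2\approx0$. Thus $F\approx0$. The upper off-diagonal entry and Lemma A3(b) now give

$$Y_1\hat m_j\approx\hat m_jY_2^*.\tag{A11}$$

From $gY\approx Y^*g$ and $\sigma Y=Y^*\sigma$, the sequence $Y$ commutes with $q=\sigma g^{-1}$ up to negligible terms. The same then holds for $g=(1+q^2)^{-1}$, and so $Y\approx Y^*$.

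Next, $(K_0)_{12}=rg_1\hat1$, so $r\hat1=q_1\Omega_{12}$. The relation $Y-\Omega Y\Omega=2J$ yields $Y_1\hat1\approx\hat1(Y_2+2)$. Combining this with (A11), we find

$$(y+2)\tilde m_j\approx\tilde m_jy,\qquad y=\operatorname{Re}Y_2,\quad\tilde m_j=c_2^{1/2}m_jc_2^{-1/2}.\tag{A12}$$

By Lemmas A2 and A4, the $\tilde m_j$ have no nontrivial common invariant projection in the ultrapower.

Let $a_n\le a_n'$ be the lower and upper quartiles of $y_n$. Put $\ell_n=\max(1,a_n'-a_n)$, $y_n'=(y_n-a_n)/\ell_n$, and $\beta=\lim2/\ell_n$. By (A12),

$$\tilde m_j(y'+i)^{-1}\approx(y'+\beta+i)^{-1}\tilde m_j.$$

In the ultrapower, these two resolvents have the same kernel, which is therefore invariant. Its trace is at most $1/2$, because $y_n'$ has spectral mass at least $1/2$ in $[0,1]$. So the kernel vanishes, and $y'$ defines a self-adjoint affiliated operator with $(y'+\beta)\tilde m_j=\tilde m_jy'$.

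The invertible operator $\tilde m_1$ intertwines the Cayley transforms of $y'$ and $y'+\beta$, and so does its unitary polar part. These two operators therefore have the same law, which forces $\beta=0$.

Then $\ell_n\to\infty$, so $y'$ has mass at least $1/4$ in each of $(-\infty,0]$ and $[1,\infty)$. It has a nontrivial spectral projection, and this projection commutes with every $\tilde m_j$. This is the required contradiction. ∎

## Appendix B: Convergence of the Eigenvalue Distribution

Convergence of $*$-moments gives the upper bound in Proposition 4. For the lower bound, we show that a low-rank change of the Kraus operators cannot greatly increase a typical determinant. We then construct such a change that compensates for the small singular values.

Notation is local to this appendix. Fix $z\ne1$ with $|z|\ne b$. Constants $C$ depend only on $d,p,z$ unless indicated. Singular values are $s_1\ge s_2\ge\cdots$, so that $\|\wedge^kT\|=s_1(T)\cdots s_k(T)$.

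A *Kraus tuple* $K=(U,V)$ consists of any unitary and isometry of the sizes used in (2). Put $D(K)=|\det(\Phi(K)-z)|$.

### 1. Stability under low-rank changes

**Lemma B1.** *For $1\le\ell<N/2$ there is a random pair of unitaries $R$, acting on $(U,V)$ by left multiplication, with the following property. If $U'-U$ and $V'-V$ have rank at most $\ell$ and $\det U'=\det U$, then*

$$\mathbb P\big\{D(RK)<e^{-C\ell N\log(eN/\ell)}D(K')\big\}\le e^{-\ell}.$$

*Proof.* Each of $U',V'$ is obtained from $U,V$ by a special unitary that is the identity off a subspace of dimension $2\ell+1$. For $V$, the determinant can be adjusted on the complement of its range. If $\pi_j$ are the partial products of the eigenvalues of such a unitary, it factors as

$$\operatorname{diag}(\pi_1,\bar\pi_1,\pi_3,\bar\pi_3,\dots,1)\operatorname{diag}(1,\pi_2,\bar\pi_2,\dots).$$

It is therefore a product of four reflections $1-2P$ with $\operatorname{rank}P=\ell$, as in Ref. [24]. Define $R$ by replacing all eight projections by independent uniform ones.

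Consider one replacement $P_0\to P$, in dimension $N'\in\{N,dN\}$. The principal angles $\theta_i\in[0,\pi/2]$ between the two ranges can be sampled independently of the principal vectors. They form a Jacobi ensemble [25], namely the determinantal process of the projection onto the functions

$$\psi(\theta)=q(\cos^2\theta)\big(\sin^{2N'-4\ell+1}\theta\,\cos\theta\big)^{1/2},\qquad\deg q<\ell.$$

Each $\psi^2$ is a trigonometric polynomial of degree at most $2N'$, whose modulus is symmetric in the four quadrants. Thus $\|\psi\|_\infty^2\le CN\|\psi\|_2^2$, and the kernel is at most $CN$ on the diagonal. Hadamard's inequality bounds the joint density by $(CN)^\ell/\ell!$.

Varying one angle changes $\Phi$ by rank $O(N)$, with entries of bounded trigonometric degree. The determinant therefore has degree at most $k=CN$ in each angle. Factoring into linear terms and applying Hölder's inequality shows that a trigonometric polynomial $f$ of degree at most $k$ satisfies

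$$\int|f|^{-1/(4k)}\,d\theta\le C|f(0)|^{-1/(4k)}.$$

Apply this successively to all angles and all eight projections. We obtain

$$\mathbb E\,D(RK)^{-1/(4k)}\le(CN/\ell)^{8\ell}D(K')^{-1/(4k)}.$$

Markov's inequality finishes the proof. ∎

### 2. Bordered maps

Let $K^0$ be a Kraus tuple of size $n$. A *border* of size $\ell$ consists of arbitrary matrices $A_j,B_j$ of size $n+\ell$ whose upper left corners are $M_j^0,\bar M_j^0$. With $\hat U=U^0\oplus1$, put

$$X(A,B)=b\,\hat U\otimes\overline{\hat U}+p\sum_jA_j\otimes B_j-z.$$

We repeatedly use Jensen's inequality in the following form. For a unitary $W$ and any matrix $T$, both of size $k$,

$$\int_{|t|=1}\log|\det(bW-z+tT)|\,\frac{|dt|}{2\pi}\ge k\log\big||z|-b\big|.\tag{B1}$$

**Lemma B2.** *Suppose $\|A_j\|,\|B_j\|\le C_0$, and let $N=n+(4d+6)\ell$. There is a Kraus tuple $K'$ of size $N$ such that $U'=U^0\oplus1$, $V'$ differs from the zero-padded $V^0$ by rank at most $C\ell$, and*

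$$D(K')\ge e^{-C\ell N}|\det X(A,B)|.$$

*Here $C$ may also depend on $C_0$.*

*Proof.* Stack the $A_j$ into $A$ and the $B_j$ into $B$, and pad $V^0$ with zeros. The differences $\Delta=A-V^0$ and $\Delta'=\bar B-V^0$ have rank at most $(d+1)\ell$. Let $\Pi$ project onto the span of the border coordinates and the ranges of $\Delta^*$, $\Delta'^*$, $V^{0*}\Delta$, and $V^{0*}\Delta'$. Its rank is at most $\ell'=(4d+5)\ell$.

The two terms of

$$W=V^0\Pi^\perp+(\alpha A+\beta\bar B)\Pi$$

have orthogonal ranges. For small complex $\alpha,\beta$, the matrix $W$ is a contraction and $\operatorname{rank}(1-W^*W)\le\ell'$.

The function $\det X(W,\bar W)$ is a polynomial of degree $O(\ell N)$ in $(\alpha,\beta,\bar\alpha,\bar\beta)$. At the formal point $(1,0,0,1)$ it equals $\det X(A,B)$. Chebyshev's growth bound in four real variables gives admissible $\alpha,\beta$ with

$$|\det X(W,\bar W)|\ge e^{-C\ell N}|\det X(A,B)|.$$

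Write $1-W^*W=T^*T$, where $T$ has $\ell'$ rows. For $|t|=1$ define

$$M_1'=\begin{pmatrix}W_1&0\\T&0\end{pmatrix},\qquad M_2'=W_2\oplus t1,\qquad M_j'=W_j\oplus0\quad(j\ge3).$$

These are the blocks of an isometry. The matrix $\Phi(K')-z$ is block triangular. Besides $X(W,\bar W)$, its diagonal consists of copies of

$$b\hat U-z+p\bar tW_2,\qquad b\overline{\hat U}-z+pt\bar W_2,\qquad1-z,$$

of total dimension $O(\ell N)$. Choose $t$ using (B1). ∎

### 3. Compensating for small singular values

For a Young diagram $\lambda$ with $k$ cells in a $q\times q$ square, put $e_\lambda=\bigwedge_{(i,j)\in\lambda}e_i\otimes e_j$. Skew Howe duality [26] states that $\wedge^k(\mathbb C^q\otimes\mathbb C^q)$ is the direct sum of irreducible $U(q)\times U(q)$ modules generated by these vectors. By Schur's lemma, a suitable average of the projections onto the vectors $ge_\lambda$ equals $\binom{q^2}k^{-1}$ times the identity. Consequently, for every operator $\Xi$ on this space there are diagrams $\lambda,\lambda'$ and product unitaries $g,g'$ with

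$$|\langle ge_\lambda,\Xi g'e_{\lambda'}\rangle|\ge\binom{q^2}k^{-1}\|\Xi\|.\tag{B2}$$

A *network* is a directed acyclic graph without parallel edges, with a designated source and sink. Each node $\nu$ carries a space $\mathbb C^{q_\nu}\otimes\mathbb C^{q_\nu}$. Each edge carries a tensor product of two contractions. The network computes the sum, over paths from source to sink, of the products along the paths. The next recursion is modeled on Pippenger's superconcentrators [27].

**Lemma B3.** *Let $q\ge16$ be a power of two, and let $\Xi$ act on $\wedge^k(\mathbb C^q\otimes\mathbb C^q)$. There is a network, with absolutely bounded degrees and $\sum q_\nu\le52q$, computing an operator $\Delta$ on $\mathbb C^q\otimes\mathbb C^q$ such that*

$$\operatorname{rank}\Delta\le k,\qquad|\operatorname{Tr}(\wedge^k\Delta\cdot\Xi)|\ge4^{-q^2}\|\Xi\|.$$

*Proof.* Apply (B2). The product unitaries can be absorbed into edges, so we take them to be the identity.

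Divide the square into a $16\times16$ grid of tiles. A Young diagram partly fills at most one tile on each diagonal, hence at most 31 tiles. Choose equally many full tiles in $\lambda$ and $\lambda'$, as many as possible, with unions $S$ and $S'$. Let $\Delta_0$ translate the tiles of $S$ onto those of $S'$.

The remainders $\lambda\setminus S$ and $\lambda'\setminus S'$ have the same area $k'$, at most that of 31 tiles. Each therefore meets at most 62 tiles. If $q=16$, then $k'=0$ and we take $\Delta=\Delta_0$.

Otherwise, let $T,T'$ be partial isometries that pack the tiles meeting the two remainders into a square of side $q/2$. Define

$$\langle\xi,\Xi'\xi'\rangle=\langle e_S\wedge T^*\xi,\ \Xi(e_{S'}\wedge T'^*\xi')\rangle$$

on its $k'$th exterior power. Then $\|\Xi'\|\ge2^{-q^2}\|\Xi\|$. Obtain $\Delta'$ for $\Xi'$ by induction, and put $\Delta=\Delta_0+T'^*\Delta'T$.

Since $\operatorname{rank}\Delta'\le k'$, only the top exterior power of $\Delta_0$ contributes to $\wedge^k\Delta$. Hence

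$$|\operatorname{Tr}(\wedge^k\Delta\cdot\Xi)|=|\operatorname{Tr}(\wedge^{k'}\Delta'\cdot\Xi')|\ge4^{-q^2/4}2^{-q^2}\|\Xi\|.$$

Route each tile through its own node. This level uses two nodes of side $q$ and at most 380 of side $q/16$, for a total side length of at most $26q$. ∎

**Lemma B4.** *Let $T_n$ be uniformly bounded $n\times n$ matrices converging in $*$-moments to an operator without eigenvalues. For small $\varepsilon>0$ there are $L$ and $c>0$ such that, for large $n$, some projection $Q$ of rank at most $5\varepsilon n$ satisfies $\sum_{l=0}^{L-1}T_n^{*l}QT_n^l\ge c$.*

*Proof.* Put $L=\lceil1/\varepsilon\rceil$ and $S=T_n^*$. Every nonzero polynomial in the limit of $S$ is injective. By compactness, $s_{\lceil(1-\varepsilon)n\rceil}(f(S))$ is bounded below for large $n$, uniformly over polynomials $f$ of degree less than $L$ with unit coefficient vector.

Choose orthonormal vectors $x_1,x_2,\dots$ successively. At each stage, let $Q_0$ project onto the span of those already chosen. Let $\Pi$ project onto the orthogonal complement of all their images $S^lx_i$, $l<L$.

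Suppose $\operatorname{rank}\Pi\ge3\varepsilon n$ and $\operatorname{rank}Q_0\le\varepsilon n$. Interlacing bounds $n^{-1}\|\Pi f(S)Q_0^\perp\|_{\rm HS}^2$ below, uniformly in $f$. Quadratic forms of a random unit vector concentrate. Hence some unit $x\in\operatorname{ran}Q_0^\perp$ makes the Gram matrix of $(\Pi S^lx)_{l<L}$ at least a constant $c_0>0$. Take it as the next vector.

Each step adds $L$ independent vectors, so $\operatorname{rank}Q_0\le\varepsilon n$ throughout. Stop when $\operatorname{rank}\Pi<3\varepsilon n$. The matrix $W$ with columns $S^lx_i$ then has $j\ge(1-3\varepsilon)n$ columns, $\det W^*W\ge c_0^j$, and $\operatorname{Tr}W^*W=O(n)$.

It follows that $WW^*=\sum_lT_n^{*l}Q_0T_n^l$ has at most $4\varepsilon n$ eigenvalues below a sufficiently small constant. Add their eigenvectors to the range of $Q_0$. ∎

**Lemma B5.** *Let $K^0$ be a deterministic sequence of Kraus tuples of size $n\to\infty$, converging in $*$-moments to $(u,m_j)$. Suppose $X=\Phi(K^0)-z$ is invertible. For each small $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and every $k\le\delta n^2$, some border satisfies*

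$$|\det X(A,B)|\ge e^{-C\varepsilon n^2}\prod_{i\le n^2-k}s_i(X).$$

*Its size is at most $C_1\varepsilon n$, with $C_1$ absolute, and its norms are at most $C_0=C_0(d,p,z)$.*

*Proof. Step 1: restriction to a few rows and columns.* Apply (B2) to $\wedge^kX^{-1}$. Every cell $(i,j)$ of a diagram with $k$ cells has $\min(i,j)\le\sqrt k$. Thus there is a subspace $F\subset\mathbb C^n$ of dimension at most $4\sqrt k$ such that $\Pi=1-P_F^\perp\otimes P_F^\perp$ satisfies

$$\|\wedge^k(\Pi X^{-1}\Pi)\|\ge\binom{n^2}k^{-1}\|\wedge^kX^{-1}\|.\tag{B3}$$

*Step 2: transfer to a small square.* Consider the four matrices

$$T=p(z-bU^0)^{-1}M_1^0,\qquad T'=p(z-b\bar U^0)^{-1}\bar M_1^0,$$

and the two obtained by replacing $(U^0,M_1^0,z)$ by $(U^{0*},M_1^{0*},\bar z)$. Their limits are injective and have rotation-invariant laws. A nonzero eigenvalue would give infinitely many independent eigenspaces of equal positive trace, so they have no eigenvalues. Lemma B4 gives common $L,c,Q$ for all four. Enlarge $Q$ to contain $F$.

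Adjoin to $\mathbb C^n$ an incoming and an outgoing chain, each made of $L$ copies of $F$:

$$F\to\cdots\to F\to\mathbb C^n\to F\to\cdots\to F.$$

Extend $M_1^0$ and $\bar M_1^0$ by the displayed arrows, which are identities, the inclusion, and $P_F$. Extend the other Kraus blocks by zero. Take $\delta$ small enough that $2L\dim F\le\varepsilon n$.

Write the resulting bordered map, relative to $\mathbb C^n\otimes\mathbb C^n$ and its complement, as

$$\hat X=\begin{pmatrix}X&\mathcal B\\\mathcal C&\mathcal D\end{pmatrix}.$$

No path leaving $\mathbb C^n\otimes\mathbb C^n$ returns to it. The matrix $\mathcal D$ is block triangular, with diagonal blocks $bW-z$ for unitaries $W$. Thus $\mathcal B\mathcal D^{-1}\mathcal C=0$ and $\|\mathcal D^{-1}\|\le C_L$. It follows that $|\det\hat X|\ge e^{-C\varepsilon n^2}|\det X|$ and

$$\hat X^{-1}=\mathcal OX^{-1}\mathcal O'+(0\oplus\mathcal D^{-1}),\qquad\mathcal O=\begin{pmatrix}1\\-\mathcal D^{-1}\mathcal C\end{pmatrix},\quad\mathcal O'=(1,\ -\mathcal B\mathcal D^{-1}).$$

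The components of $\mathcal Ov$ with one factor at the $l$th outgoing site and the other in $\mathbb C^n$ are $(P_F\otimes T'^l)v$ and $(T^l\otimes P_F)v$. Let $\hat Q$ be a coisometry onto $\mathbb C^q$ whose initial space contains $\operatorname{ran}Q$ and both chains. Choose $q=O(\varepsilon n)$ to be a power of two, at least 16. Then

$$\|(\hat Q\otimes\hat Q)\mathcal Ov\|^2\ge\tfrac c2\|\Pi v\|^2,$$

and the same bound holds for $\mathcal O'^*$.

The compression $\mathcal G=(\hat Q\otimes\hat Q)\hat X^{-1}(\hat Q\otimes\hat Q)^*$ therefore satisfies $s_i(\mathcal G)+C_L\ge\frac c2s_i(\Pi X^{-1}\Pi)$. By (B3), for small enough $\delta$,

$$\max_j\|\wedge^j\mathcal G\|\ge\Big(\frac c{2+2C_L}\Big)^k\binom{n^2}k^{-1}\|\wedge^kX^{-1}\|\ge e^{-\varepsilon n^2}\|\wedge^kX^{-1}\|.$$

Apply Lemma B3 to a maximizing $\wedge^j\mathcal G$. The resulting trace is a coefficient of the polynomial $\det(1+t\Delta\mathcal G)$. So for some $|t|=1$,

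$$|\det\hat X\,\det(1+t\Delta\mathcal G)|\ge e^{-C\varepsilon n^2}\prod_{i\le n^2-k}s_i(X).\tag{B4}$$

*Step 3: realization of the network as a border.* Label the space constructed so far by $0$, and adjoin $\mathbb C^{q_\nu}$ for each node $\nu$. On this new summand set

$$A_2=t_\nu,\qquad B_2=\frac{z-b}{p\,t_\nu},\qquad|t_\nu|=1.$$

For a complex parameter $\xi$, add the following blocks to $A_1$ and $B_1$. All other new blocks are zero.

| Position | $A_1$ | $B_1$ |
|---|---|---|
| diagonal at $\nu$ | $\xi$ | $\xi$ |
| edge carrying $\alpha\otimes\beta$ | $-\xi\alpha$ | $\xi\beta$ |
| from $0$ to the source | $-\xi\hat Q$ | $\xi\hat Q$ |
| from the sink to $0$ | $t\hat Q^*/p$ | $\hat Q^*$ |

For $|\xi|\le1$ the norms are bounded independently of $\varepsilon$, because the network has bounded degrees.

The block rows of $X(A,B)$ are indexed by pairs $(\nu,\nu')$. In row $(\nu,\nu)$ with $\nu\ne0$, the term $b-z$ cancels against $pA_2\otimes B_2$. That row is therefore divisible by $\xi^2$. Divide these rows by $\xi^2$ and set $\xi=0$.

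Each row with $\nu\ne\nu'$ now contains only its diagonal block. If both indices are nonzero, this block is $(b-z)(1-t_\nu/t_{\nu'})$. Otherwise it has the form in (B1). These blocks have total dimension $O(\varepsilon n^2)$. Averaging logarithms over the $t_\nu$, we can choose them so that the product of these determinants has modulus at least $e^{-C\varepsilon n^2}$.

What remains is the principal submatrix on the pairs $(\nu,\nu)$, including $(0,0)$. Eliminating the nodes of the acyclic network gives its determinant as

$$p^{\sum_{\nu\ne0}q_\nu^2}\det\hat X\,\det(1+t\Delta\mathcal G).$$

The row divisions do not change the modulus of the determinant on $|\xi|=1$. The maximum principle and (B4) therefore give the required border for some $|\xi|=1$. ∎

### 4. Proof of Proposition 4

Fix a small rational $\varepsilon>0$. Put $\ell=\lceil C_1\varepsilon N\rceil$ and $n=N-(4d+6)\ell$. From the Haar tuple $K$, take the $n\times n$ corners of $U$ and of the $M_j$. Let $U^0$ be the polar part of the first corner, and $V^0$ the polar part of the stack of the others.

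By invariance, $K^0$ is a Haar tuple of size $n$. After padding, it differs from $K$ by rank $O(\ell)$. Multiply one column of $U^0$ by a phase so that $\det U^0=\det U$. This does not affect almost sure convergence in $*$-moments.

For almost every $z$, the value $\mathcal P=\tau\log|\phi-z|$ is finite, and all the matrices $X=\Phi(K^0)-z$ are almost surely invertible. Fix such a $z$ and a realization to which Lemma B5 applies.

Finiteness of $\mathcal P$ implies that the law of $|\phi-z|$ has no atom at zero. For small $\eta\le1$ and large $n$, the number $k$ of singular values of $X$ below $\eta$ is thus at most $\delta n^2$. Moreover,

$$\frac1{n^2}\sum_{i\le n^2-k}\log s_i(X)\ge\frac1{n^2}\sum_i\log\max(s_i(X),\eta)\ge\mathcal P-o(1).$$

Take the border of Lemma B5 and pad it with zeros to size $\ell$, which costs at most a factor $e^{-C\ell N}$. By Lemma B2, almost surely for large $N$, there is a tuple $K'$ within rank $C\varepsilon N$ of $K$, with $\det U'=\det U$ and

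$$N^{-2}\log D(K')\ge\mathcal P-C\varepsilon.$$

Apply Lemma B1 with $R$ independent of $K$. Since $RK$ has the law of $K$,

$$\mathbb P\big\{N^{-2}\log D(K)\ge\mathcal P-C\varepsilon\log(1/\varepsilon)\big\}\longrightarrow1.$$

Letting $\varepsilon\to0$ proves the lower bound. ∎
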